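# Phase transitions of deterministic annealing: cooling can destroy clusters exponentially often

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic annealing clusters data by minimizing a free energy while the temperature is lowered. It is commonly described as a process in which the number of clusters grows through a sequence of phase transitions. We show that this description fails for the exact global optimum, even on the real line. In the first part, we prove that cooling can reduce $n$ clusters to two, and that for $N$ equally weighted points the number of clusters can decrease $2^{\Omega(N)}$ times. We also bound the number of transitions on the line by $2^{\mathrm{poly}(N)}$. In the second part, we prove that in general dimension the number of centers needed to follow the annealing path is NP-hard to approximate. The same statements hold for the bandwidth path of the nonparametric maximum likelihood estimator of a Gaussian mixture.

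## I. Introduction

Deterministic annealing is a classical approach to clustering and vector quantization [1–3]. It replaces the hard assignments of $k$-means by a softmax and follows the minimizer as the temperature decreases. At high temperature there is one cluster. New clusters are then observed to appear at critical temperatures, and this behavior is used to build hierarchies and to choose the number of clusters [4, 5]. Rose described the optimal solution in these terms and derived an algorithm that is exact when the transitions are followed accurately [2]. Two questions underlie this picture: must the number of clusters grow under cooling, and how many transitions can there be?

Much is known at a fixed temperature. The optimal centers and masses form the reproduction distribution of rate-distortion theory for squared error [2]. They also form the nonparametric maximum likelihood estimator (NPMLE) of a Gaussian location mixture whose variance is the temperature. On the line this estimator is unique [6, 7], has logarithmically many atoms for subgaussian samples [8], and can be computed with a certificate for generic data [9].

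Less is known when the temperature varies. Silverman proved that the number of modes of a Gaussian kernel density estimate on the line is monotone in the bandwidth [10]. For a fixed finite reproduction alphabet and an arbitrary distortion matrix, on the other hand, a letter can fall out of use under cooling [11]. For squared error with freely moving centers, we know of no earlier answer to either question.

In this work, we answer both. The assignments are normalized jointly over all clusters, so a heavy cluster can account for a distant light point and switch off that point's own cluster. For well-separated data we show that the cluster masses obey the equations of a ReLU network with negative weights. The temperature is the input of this network, and the data determine its wiring.

Our results are related to exponential lower bounds for complementary pivoting [12], for the regularization paths of support vector machines [13] and of the Lasso [14], and for Lloyd's algorithm in the plane [15]. We use two known ideas: composing tent maps doubles the number of oscillations [16], and a long path can enumerate the candidate solutions of an NP-hard problem [17]. The difficulty here is that the kernel is prescribed, the centers move, and the data may be confined to a line.

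Our contributions are the following.

- (i) We show that the number of clusters can fall from $n$ to $2$ for $n$ points on the line. No larger fall is possible.
- (ii) We show that it can fall exponentially many times, both for an explicit log-concave source on the integers and for equally weighted points. We complement this with a singly exponential upper bound.
- (iii) We show that the largest number of clusters met before a target temperature is NP-hard to approximate.

**Notations.** We write $u_+=\max(u,0)$ and $\varphi_\beta(u)=e^{-\beta|u|^2/2}$, where $|\cdot|$ is the Euclidean norm. The unit point mass at $\theta$ is $\delta_\theta$. The Fibonacci numbers are $F_1=F_2=1$ and $F_n=F_{n-1}+F_{n-2}$. A continuous function *runs between* $a$ and $b$ on a closed interval if it takes these values at the two endpoints and stays between them.

## II. Task and annealing model

### A. Free energy

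The data are distinct points $x_i\in\mathbb R^d$ with weights $w_i>0$. A clustering is a finite positive measure $G$ whose atoms are the centers. At inverse temperature $\beta>0$ we minimize

$$
\mathcal F_\beta(G)=G(\mathbb R^d)-\sum_i w_i\log f(x_i),\qquad f(x)=\int\varphi_\beta(x-\theta)\,dG(\theta).
$$

A minimizer has total mass $\sum_iw_i$. After normalization it is the global optimum of mass-constrained deterministic annealing [3], and equally the NPMLE with variance $1/\beta$. If $G=\sum_j\pi_j\delta_{\theta_j}$, point $i$ is assigned to center $j$ with probability $\pi_j\varphi_\beta(x_i-\theta_j)/f(x_i)$.

We use the following known facts.

**Lemma II.1 (Optimality conditions [6, 7]).** *A minimizer exists, is supported in the convex hull of the data, and the values $f(x_i)$ are the same for all minimizers. Set*

$$
v_i=\frac{w_i}{f(x_i)},\qquad D(\theta)=\sum_iv_i\,\varphi_\beta(x_i-\theta).
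$$

*Then $G$ is a minimizer if and only if $D\le1$ everywhere and $D=1$ on the support of $G$. For $n$ points, some minimizer has at most $n$ atoms. On the line the minimizer is unique.*

### B. Counting clusters

Let $K(\beta)$ be the smallest number of atoms of a minimizer. A **phase transition** is a value of $\beta$ at which $K$ is not locally constant. We say that $K$ has **$r$ drops** if there are

$$
\beta_1<\beta_1'\le\beta_2<\beta_2'\le\dots\le\beta_r<\beta_r'\qquad\text{with}\qquad K(\beta_j)>K(\beta_j')\ \text{ for all } j.
$$

If cooling only created clusters, there would be no drops and at most $n-1$ transitions. This picture is correct for the first transition.

**Lemma II.2 (First transition).** *If $K(\beta)=1$, then $K(\beta')=1$ for all $\beta'<\beta$.*

To see this, normalize the weights and center the data. A minimizer with one atom must then be $\delta_0$. With $u=\beta\theta$, the condition $D\le 1$ reads $\sum_iw_ie^{\langle u,x_i\rangle}\le e^{|u|^2/(2\beta)}$ for all $u$. This condition becomes weaker as $\beta$ decreases.

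## III. Clusters along the annealing path

We first consider data that are well separated at the current temperature. The optimization over measures then reduces to one variable per data point.

**Proposition III.1 (Effective network).** *Assume that*

$$
\eta:=\max_i\sum_{j\ne i}e^{-\beta|x_i-x_j|^2/8}\le\frac1{10}.
$$

*Then the minimizer is unique and has the form $\sum_iw_iz_i\delta_{\theta_i}$, with $z_i\ge0$ and $\sqrt\beta\,|\theta_i-x_i|\le2\eta$. Moreover,*

$$
(1-y_i)_+\le z_i\le(1+2\eta-y_i)_+,\qquad y_i=\sum_{j\ne i}a_{ij}z_j,\tag{1}
$$

*where the coefficients $a_{ij}>0$ satisfy*

$$
\Big|\log a_{ij}-\log\frac{w_j}{w_i}+\frac\beta2|x_i-x_j|^2\Big|\le3\eta\sqrt\beta\,|x_i-x_j|.\tag{2}
$$

*Each $z_i$ is continuous in $\beta$ on any interval where $\eta\le1/10$.*

A proof is given in Appendix A.1. We call $z_i$ the activity of point $i$, so that $K$ is the number of positive activities. Up to a small error, (1) is a ReLU unit with bias one. Point $j$ inhibits point $i$ strongly when its excess weight compensates for their distance.

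A first consequence is that one new cluster can remove many others.

**Proposition III.2 (Collapse).** *For every $n\ge3$ there are $n$ weighted points on the line and $\beta<\beta'$ such that $K(\beta)=n$ and $K(\beta')=2$.*

The proof is in Appendix A.2. By Lemmas II.1 and II.2 this is the largest possible fall, and three is the smallest number of points for which $K$ can decrease.

**Repeated drops.** When a point is inhibited by its two left neighbors, its activity is a tent-shaped function of the activity of the farther one. Repeating this pattern along the line multiplies the oscillations.

**Proposition III.3 (Exponentially many drops).** *Take the points $0,1,\dots,n$ with weights*

$$
w_0=1,\qquad w_i=e^{60-100i}\quad(1\le i\le n).
$$

*Then $K$ has at least $(F_n-1)/2$ drops in the interval $76\le\beta\le88$. The same holds if each weight is multiplied by an arbitrary factor in $[e^{-1/4},e^{1/4}]$.*

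The proof is in Appendix A.3. The source is log-concave, and it is geometric apart from its first weight. Each drop changes the assignments substantially: the last point passes from belonging to its own cluster with probability above $0.89$ to having no cluster of its own. Because of the tolerance on the weights, the conclusion also holds for the empirical distribution of a sample from this source, with probability tending to one as the sample grows.

**Equal weights.** The previous example uses weights of very different sizes. These are not the cause of the phenomenon.

**Proposition III.4 (Unweighted data).** *There is an integer $C$ such that, for every $m\ge3$, some set of $N=Cm$ distinct, equally weighted points on the line has at least $2^{m-3}$ drops. This holds on a nonempty open set of configurations in $\mathbb R^N$.*

Thus the ordinary NPMLE of $N$ real observations can change its number of atoms $2^{\Omega(N)}$ times as the bandwidth varies. By Silverman's theorem, the kernel density estimate of the same data changes its number of modes at most $N-1$ times.

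The proof, in Appendix A.4, chains $m$ modules of bounded total multiplicity. The signal now weakens from one module to the next, and the direct effect of the temperature would overwhelm it. We therefore tune each module so that this direct effect vanishes to first order.

**Upper bound.** The worst case on the line is exponential in a power of the number of points.

**Proposition III.5 (Number of transitions).** *Any $n$ weighted points on the line have at most $2^{O(n^6)}$ phase transitions.*

This follows from Khovanskii's bound and a finite certificate for the condition $D\le1$, as shown in Appendix A.5.

## IV. Cost of following the path

An exact annealing run that stops at $\beta$ must be able to hold

$$
K^*(\beta)=\max_{0<\beta'\le\beta}K(\beta')
$$

centers. If $K$ were monotone, this number would be determined by the single convex problem at the final temperature. In fact it can encode a search over exponentially many intermediate clusterings.

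**Proposition IV.1 (Hardness).** *Fix $0<\epsilon<1/2$. Given $n$ rational points in $\mathbb R^n$, rational weights and a rational $\beta$, all written in binary, it is NP-hard to distinguish $K^*(\beta)\le n^\epsilon$ from $K^*(\beta)\ge n-n^\epsilon$.*

The proof is in Appendix A.6. In high dimension the coefficients in (1) can approximate any feedforward inhibitory network. We use one part of the network to enumerate truth assignments as the temperature falls, and another part to test them.

## V. Conclusion and limitations

The optimal clusters of deterministic annealing need not form a growing hierarchy. They can disappear in large numbers, and they can do so exponentially often for unweighted data on the line. Any method that visits every transition therefore takes exponential time in the worst case.

Our results concern the exact optimum. They do not make it hard to approximate the free energy at a given temperature. The constants are large and have not been optimized. In Proposition III.4 the clusters that appear and disappear have small mass, and the transitions lie in a narrow range of temperatures. Proposition IV.1 uses both weights and high dimension. Closing the gap between $2^{\Omega(n)}$ and $2^{O(n^6)}$, and counting the transitions for typical samples, remain open.

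## Appendix A: Proofs of the propositions

### 1. Reduction to a network

*Proof of Proposition III.1.* Rescale the points so that $\beta=1$, and write $\varphi=\varphi_1$. The assumption implies that all distances between data points exceed $4$. Since $D(x_i)\le1$, we have $v_i\le1$.

Suppose that $D(\theta)=1$, and let $x_i$ be a data point nearest to $\theta$. For $j\ne i$ we have $|\theta-x_j|\ge|x_i-x_j|/2$, so the terms $j\neq i$ contribute at most $\eta$ to $D(\theta)$. Hence

$$
v_i\,\varphi(x_i-\theta)\ge1-\eta.\tag{A1}
$$

In particular $v_i\ge0.9$, and $\theta$ lies in the ball $B_i$ of radius $1/2$ around $x_i$.

Let $r=|x_i-x_j|\ge4$. On $B_i$, the gradient and Hessian of the $j$-th term of $D$ have norm at most $(r+1)^2e^{-(r-1/2)^2/2}\le e^{-r^2/8}$. The Hessian of the $i$-th term is at most $-0.9\cdot\frac34e^{-1/8}I$. So $D$ is strictly concave on $B_i$ and equals $1$ at only one point $\theta_i$ of this ball. The equation $\nabla D(\theta_i)=0$ and (A1) give

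$$
|\theta_i-x_i|\le\eta/(1-\eta)\le2\eta.
$$

If $D<1$ on $B_i$, set $\theta_i=x_i$ and $z_i=0$.

Every minimizer is therefore of the stated form, with the same $\theta_i$. The matrix $(\varphi(x_i-\theta_j))_{ij}$ is strictly diagonally dominant, so the values $f(x_i)$ determine the masses. This proves uniqueness.

Define $a_{ij}=(w_j/w_i)\varphi(x_i-\theta_j)$. The left side of (2) is at most $2\eta r+2\eta^2\le3\eta r$. By definition,

$$
1/v_i=z_i\,\varphi(x_i-\theta_i)+y_i.
$$

Since $v_i\le1$, we get $z_i+y_i\ge1$. If $z_i>0$, then (A1) gives $z_i+y_i\le1/(1-\eta)\le1+2\eta$. This proves (1).

Finally, return to the original scale. The measures of mass $\sum_iw_i$ on the convex hull form a weakly compact set, on which $\mathcal F_\beta(G)$ is jointly continuous. The unique minimizer is thus weakly continuous in $\beta$. Its atoms stay in disjoint balls, so each $z_i$ is continuous. ∎

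For distinct integer points and $76\le\beta\le88$, we have $\eta\le1.6\cdot10^{-4}$. In this case

$$
(1-y_i)_+\le z_i\le(1.001-y_i)_+,\tag{A2}
$$

and the error in (2) is at most $0.005|x_i-x_j|$. We use these bounds in the next two proofs.

### 2. Collapse

*Proof of Proposition III.2.* Let $b=10n$. Take $x_0=0$, $x_1=b$ and $x_i=2b+i-2$ for $2\le i\le n-1$, with weights

$$
w_0=1,\qquad w_1=e^{-40b^2},\qquad w_i=e^{-120b^2}\quad(i\ge2).
$$

Let $79\le\beta\le81$. For $i\ge2$ we have $2b\le x_i\le2.1b$, and (2) gives

$$
a_{i0}\le e^{-37b^2},\qquad e^{30b^2}\le a_{i1}\le e^{80b^2}.
$$

The points of equal or smaller weight contribute less than $10^{-5}$ to any $y_i$. Hence $0.99\le z_0\le1.001$. Up to nonnegative errors of at most $10^{-4}$, we have $y_1=a_{10}z_0$ and $y_i=a_{i1}z_1$ for $i\ge2$.

At $\beta=79$ we have $a_{10}\ge e^{b^2/3}$, so $z_1=0$. At $\beta=81$ we have $a_{10}\le e^{-b^2/3}$, so $z_1\ge0.9$. This forces $z_i=0$ for all $i\ge2$, and $K(81)=2$.

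By continuity, $z_1=e^{-100b^2}$ at some $\beta\in(79,81)$. There $y_i<1$ for all $i\ge2$, so all $n$ activities are positive. ∎

### 3. The log-concave source

*Proof of Proposition III.3.* The allowed perturbation changes each $\log(w_j/w_i)$ by at most $1/2$. For $j\ge1$ and $l\ge1$, (2) gives

$$
\big|\log a_{j+l,j}-(100\,l-\beta l^2/2)\big|\le0.5+0.005\,l.
$$

On $[76,88]$ it follows that

$$
e^{55}\le a_{j+1,j}\le e^{63},\qquad e^{23}\le a_{j+2,j}\le e^{49}\qquad(j\ge1).\tag{A3}
$$

Also $|\log a_{10}-(40-\beta/2)|\le0.51$. All remaining coefficients together contribute at most $10^{-4}$ to any $y_i$. Indeed, $a_{20}\le e^{-11}$, the coefficients with $i-j\ge3$ sum to at most $e^{-40}$, and those with $j>i$ sum to at most $e^{-70}$.

For $1\le i\le n$, call a closed interval $I\subset[76,88]$ an *$i$-sweep* if:

- (a) $z_i=0$ at one endpoint and $z_i\ge0.9$ at the other;
- (b) each of $z_0,\dots,z_{i-1}$ is either positive throughout $I$ or zero throughout $I$;
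- (c) if $i\ge2$, then $z_{i-1}\le e^{-54}$ throughout $I$.

The sweep is *rising* if $z_i=0$ at the left endpoint, and *falling* otherwise.

The whole interval is a rising $1$-sweep. Indeed, $0.99\le z_0\le1.001$ throughout, while $a_{10}\ge e^{1.49}$ at $\beta=76$ and $a_{10}\le e^{-3.49}$ at $\beta=88$.

Traverse an $i$-sweep from the endpoint where $z_i=0$. By continuity we meet a subinterval $I'$ on which $z_i$ runs from $e^{-70}$ to $e^{-54}$. We then meet a subinterval $I''$ on which it runs from $e^{-54}$ to $e^{-22}$. Their interiors are disjoint.

*If $i+1\le n$, then $I'$ is an $(i+1)$-sweep.* At its start, (A3) and (c) give $y_{i+1}\le e^{-7}+e^{-5}+10^{-4}$, so $z_{i+1}\ge0.9$. At its end $y_{i+1}\ge e$, so $z_{i+1}=0$. Conditions (b) and (c) hold because $0<z_i\le e^{-54}$ on $I'$.

*If $i+2\le n$, then $I''$ is an $(i+2)$-sweep.* Throughout $I''$ we have $z_i>0$ and $y_{i+1}\ge e$, so $z_{i+1}=0$. This gives (b) and (c). At its start $y_{i+2}\le e^{-5}+10^{-4}$, so $z_{i+2}\ge0.9$. At its end $y_{i+2}\ge e$, so $z_{i+2}=0$.

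Iterating produces one $n$-sweep for each way of writing $n-1$ as an ordered sum of ones and twos. These $F_n$ sweeps have disjoint interiors.

Both steps reverse the orientation. The number $d_n$ of rising minus falling $n$-sweeps therefore satisfies $d_n=-d_{n-1}-d_{n-2}$, with $d_1=1$ and $d_2=-1$. Thus $|d_n|\le1$, and at least $(F_n-1)/2$ of the sweeps are falling. By (a) and (b), each of these is a drop. ∎

### 4. Equal weights

A *module* consists of four points $x_1<\dots<x_4$ with integer weights, whose positions depend on a parameter $\sigma\in\mathbb R^2$. We consider measures

$$
\pi_1\delta_{\theta_1}+\pi_2\delta_{\theta_2}+g\,\delta_{\theta_3}.
$$

The third atom is the *gate*. For now its mass $g$ is a small parameter of either sign. With one more parameter $h$, the module equations are

$$
\begin{gathered}
v_if(x_i)=w_i\quad(1\le i\le4),\qquad D(\theta_1)=D(\theta_2)=1,\qquad D(\theta_3)=1-S,\\
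D'(\theta_1)=h,\qquad D'(\theta_2)=D'(\theta_3)=0.
\end{gathered}\tag{A4}
$$

These are ten equations in the unknowns $U=(v_1,\dots,v_4,\pi_1,\pi_2,\theta_1,\theta_2,\theta_3,S)$. The variable $S$ is the slack of the gate. The input $h$ will be the pull exerted by the preceding module, and the output is $v_4$.

**Lemma A.1 (One module).** *There are a module and a value $\sigma^*$ such that, at $\beta=1$, $g=h=0$ and $\sigma=\sigma^*$, the system (A4) has a solution with invertible Jacobian in $U$ and the following properties.*

1. *The gaps between the points are at least $4$, $|\theta_j-x_j|<1/2$, and $\pi_1,\pi_2>0$. We have $D\le1$, with equality exactly at $\theta_1,\theta_2,\theta_3$, and $D''<0$ at these three points.*
2. *$S=\partial_\beta S=0$, and the derivative of $(S,\partial_\beta S)$ with respect to $\sigma$ is invertible.*
3. *The derivatives $\alpha=\partial_hS$, $\mu=\partial_gS$, $\tau=\partial_hv_4$ and $\gamma=\partial_gv_4$ satisfy $\mu>0$ and $\tau(\tau-\gamma\alpha/\mu)<0$.*

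*Here the derivatives are taken along the local solution of (A4).*

*Proof.* Let $L$ be large, with $E=e^{L^2/2}$ an integer. Take

$$
x_1=0,\quad x_2=L+\frac{\sigma_1}L,\quad x_3=x_2+L+\frac{\sigma_2}L,\quad x_4=x_3+L,
$$

with weights $(E^{12},\,2E^{11},\,E^{10},\,1)$. Rescale the variables by

$$
\beta=1+\frac{2t}{L^2},\quad\pi_j=w_jp_j,\quad g=w_3\zeta,\quad\theta_j=x_j+\frac{\xi_j}L,\quad h=\frac{\hat h}L.
$$

As $L\to\infty$, the first four equations give

$$
\begin{aligned}
1/v_1&=p_1+o(1),\\
1/v_2&=p_2+\tfrac12p_1e^{-t-\sigma_1+\xi_1}+o(1),\\
1/v_3&=\zeta+2p_2e^{-t-\sigma_2+\xi_2}+o(1),\\
1/v_4&=E^7\big(2p_2e^{-4t-2\sigma_2+2\xi_2}+o(1)\big)+E^9\zeta\big(e^{-t+\xi_3}+o(1)\big).
\end{aligned}
$$

At $\zeta=0$, both $v_4$ and $\partial_\zeta v_4$ are $O(E^{-5})$. After eliminating the $v_i$, we therefore have

$$
D(\theta_j)=v_j+o(1),\qquad LD'(\theta_j)=-\xi_jv_j+o(1)\qquad(j=1,2,3).
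$$

At $\zeta=0$, these errors and their first $\zeta$-derivatives tend to zero with all derivatives in $(p,\xi,t,\sigma)$, uniformly on compact sets where $p_1,p_2>0$.

The limiting system has the solution

$$
\xi=(-\hat h,0,0),\qquad p_1=1,\qquad p_2=1-\tfrac12e^{-t-\sigma_1-\hat h}.
$$

Its Jacobian in $(\xi,p)$ is triangular and invertible when all parameters vanish. The limiting slack is $S=1-1/Y$, where

$$
Y=\zeta+\big(2-e^{-t-\sigma_1-\hat h}\big)e^{-t-\sigma_2}.
$$

When all parameters vanish, this gives

$$
S=\partial_tS=0,\qquad\partial_{\hat h}S=\partial_\zeta S=1,\qquad
\frac{\partial(S,\partial_tS)}{\partial\sigma}=\begin{pmatrix}1&-1\\-2&0\end{pmatrix}.
$$

By the implicit function theorem, for large $L$ there is $\sigma^*=o(1)$ at which the Jacobian is invertible and property 2 holds.

At this solution $v_1,v_2,v_3\to1$ and $v_4\to0$. So $D$ is strictly concave on $[x_j-\frac12,x_j+\frac12]$ for $j\le3$, and is at most $e^{-1/8}+o(1)$ outside these intervals. Together with (A4), this proves property 1.

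For property 3, the formula for $1/v_4$ gives $\partial_{\hat h}\log v_4\to-1$ and $\partial_\zeta\log v_4=-(1+o(1))E^2$. Both $\partial_{\hat h}S$ and $\partial_\zeta S$ tend to $1$. Hence $\mu>0$ and $\tau<0<\tau-\gamma\alpha/\mu$ for large $L$. ∎

*Proof of Proposition III.4.* Fix the module of Lemma A.1 and let $C$ be its total weight. Fix $m\ge3$.

**Step 1: tuning a chain.** Place $m$ copies of the module from left to right. In the solution of Lemma A.1, let the last point of each copy be at distance $R$ from the first atom of the next. Copy $i$ has its own unknowns $U_i$, gate mass $g_i$ and parameter $\sigma^{(i)}$. Impose (A4) on each copy with $h=0$, where $f$ and $D$ are now summed over all copies.

On a fixed small neighborhood of the uncoupled solution, the interaction terms and their derivatives of any fixed order are $O(e^{-R^2/3})$. For large $R$, the implicit function theorem gives smooth slacks $S_i(g,\beta,\sigma)$. They differ from the uncoupled slacks by $O(e^{-R^2/3})$ in $C^2$.

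Let $\kappa=e^{-R^2}$. By property 2, there is $\sigma^R$ within $O(e^{-R^2/3})$ of $(\sigma^*,\dots,\sigma^*)$ such that, at $(g,\beta,\sigma)=(0,1,\sigma^R)$,

$$
S=0,\qquad\partial_\beta S=\kappa e_1,\qquad\partial_\sigma S\ \text{ has rank } m.\tag{A5}
$$

Here $e_1=(1,0,\dots,0)$. Let $M^R=\partial_gS$ at this point.

**Step 2: the limiting response.** Put $\varepsilon=Re^{-R^2/2}$. We claim that

$$
\varepsilon^{\,j-i}M^R_{ij}\to M_{ij}\qquad(R\to\infty),\tag{A6}
$$

where $M$ is the lower triangular matrix defined by

$$
(Mg)_i=\alpha h_i+\mu g_i,\qquad h_1=0,\qquad h_{i+1}=\tau h_i+\gamma g_i.\tag{A7}
$$

To prove this, linearize the equations of copy $i$ in the variables $(U_j,g_j)$ of copy $j$. All positions are within $o(1/R)$ of their uncoupled values. There are four kinds of blocks.

- For $j=i$, the block converges to that of a single module.
- For $j>i$, the block tends to zero.
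- For $j=i-1$, the last point of copy $j$ adds $-(1+o(1))\varepsilon v_4^{(j)}$ to $D'$ at the first atom of copy $i$. Its coefficient in $D$ at that atom is $O(\varepsilon/R)$. Every other pair of a point and an atom from these two copies is at distance at least $R+2$, and contributes $o(\varepsilon)$.
- For $j\le i-2$, all distances are at least $(i-j)(R-1)$, so the block is $o(\varepsilon^{i-j})$.

Write the variation of $(U_i,g_i)$ as $\varepsilon^{i-1}$ times a new variable, and divide the equations of copy $i$ by $\varepsilon^{i-1}$. The linear system then converges to a block triangular one whose diagonal blocks are invertible in $U$. In the limit, copy $i$ is a linearized module whose input $h_i$ is the variation of $v_4$ in copy $i-1$. This is (A7), and (A6) follows.

**Step 3: doubling.** For $q\in\mathbb R^m$ and $t\in\mathbb R$, consider the complementarity problem

$$
g\ge0,\qquad s=q+te_1+Mg\ge0,\qquad g_is_i=0\ \text{ for all } i.\tag{A8}
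$$

It is solved one coordinate at a time. With $\ell_1=q_1+t$ and $\ell_i=q_i+\alpha h_i$ for $i\ge2$, the solution is $g_i=(-\ell_i)_+/\mu$ and $s_i=(\ell_i)_+$. For $i\ge2$ we obtain

$$
h_{i+1}=\tau h_i+\frac\gamma\mu(-q_i-\alpha h_i)_+.
$$

By property 3, $\alpha$ and $\gamma$ are nonzero and the two slopes of this map have opposite signs. Its kink can be placed anywhere by the choice of $q_i$.

We choose $q$ inductively so that the following holds for $2\le i\le m$. There are an open interval $J_i$ and $2^{i-2}$ disjoint open intervals of $t$, each mapped by $h_i$ affinely onto $J_i$. On these intervals none of $\ell_1,\dots,\ell_{i-1}$ vanishes.

For $i=2$, take $q_1=0$ and $t\in(-1,0)$, where $h_2=-\gamma t/\mu$. Given $J_i$, place the kink at its midpoint. The images of the two open halves share an endpoint and lie on the same side of it. Let $J_{i+1}$ be their intersection. Each interval of $t$ then contains two intervals mapped onto $J_{i+1}$, one increasingly and one decreasingly.

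Finally, choose $q_m$ so that $\ell_m$ vanishes at the midpoint of $J_m$. On half of the $2^{m-2}$ intervals, $\ell_m$ passes from negative to positive as $t$ increases. In each of these, pick one value of $t$ on each side of the zero. We obtain $2^{m-3}$ successive pairs $t<t'$ at which all $\ell_i$ are nonzero. The set $A=\{i:g_i>0\}$ has one element fewer at $t'$ than at $t$.

**Step 4: returning to the free energy.** At each of these finitely many values of $t$, we have $g_i>0$ on $A$ and $s_i>0$ off $A$, and $M_{AA}$ is invertible. By (A6), for large $R$ the same is true, with the same sets $A$, when $M$ is replaced by $M^R$ and $q_i$ by $q_i'=\varepsilon^{i-1}q_i$ in (A8). Fix such an $R$.

By (A5) there is $\sigma'$ with $(\partial_\sigma S)\sigma'=q'$. As $\rho\downarrow0$,

$$
\rho^{-1}S\big(\rho g,\;1+\rho t/\kappa,\;\sigma^R+\rho\sigma'\big)\longrightarrow q'+te_1+M^Rg
$$

in $C^1$ on compact sets. Fix a small $\rho$, and hence one data set with parameter $\sigma^R+\rho\sigma'$. For each chosen $t$, the implicit function theorem gives a solution of the chain equations at $\beta=1+\rho t/\kappa$. Its gates in $A$ have positive mass and zero slack. Its other gates have zero mass and positive slack.

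For $R$ large and $\rho$ small, $D$ is uniformly $C^2$-close to the sum of the uncoupled functions. By property 1, it is strictly concave near the $3m$ positions $\theta_j^{(i)}$ and below $1$ elsewhere. At these positions $D'=0$ and $D\le1$, with equality wherever there is mass. Lemma II.1 shows that we have found the unique minimizer. Thus $K=2m+|A|$, which gives $2^{m-3}$ drops.

It remains to separate repeated points. Regard a point of weight $w$ as $w$ points of weight one. At each chosen $\beta$, the equations for the atoms have an invertible Jacobian, the atoms have positive mass, the unused gates have positive slack, and the maxima of $D$ are nondegenerate. These conditions persist under small changes of the $Cm$ individual positions. The drops therefore occur on an open set, which contains configurations of distinct points. ∎

### 5. Upper bound

We use Khovanskii's bound in the following form [18, 19]. Consider polynomials of degree at most $\Delta$ in $p$ real variables and in $q\geq1$ exponentials of cubic polynomials of these variables. Their common zero set has at most $2^{q^2}(C_0p\Delta)^{p+q}$ connected components, where $C_0$ is an absolute constant.

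*Proof of Proposition III.5.* Let $x_1<\dots<x_n$. The function $D$ attains its maximum in $[x_1,x_n]$. Define

$$
P_0(\theta)=\beta^{-1}e^{\beta\theta^2/2}D'(\theta)=\sum_iv_i(x_i-\theta)e^{\beta x_i\theta-\beta x_i^2/2},
$$

and $P_j=(\partial_\theta-\beta x_{\lceil j/2\rceil})P_{j-1}$ for $1\le j\le2n-1$. The last function is a nonzero multiple of $e^{\beta x_n\theta}$. By Rolle's theorem, $P_j$ has at most $2n-1-j$ zeros.

We claim that $D\le1$ if and only if there are $x_1=t_0\le\dots\le t_{2n^2}=x_n$ and signs $s_{jl}\in\{\pm1\}$ such that, for all admissible $j$ and $l$,

$$
D(t_l)\le1,\qquad s_{jl}P_j(t_l)\ge0,\qquad s_{jl}P_j(t_{l+1})\ge0.\tag{A9}
$$

For necessity, include among the $t_l$ all zeros of the $P_j$ in $[x_1,x_n]$. For sufficiency, fix an interval $[t_l,t_{l+1}]$. If $P_j$ does not change sign there, then a positive exponential multiple of $P_{j-1}$ is monotone. By (A9), $P_{j-1}$ does not change sign either. Downward induction shows that $D$ is monotone on the interval, so $D\le1$ there.

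Fix $k\le n$ and one of the $2^{O(n^3)}$ tables of signs. Consider the tuples $(\beta,\pi,\theta,v,t)$ satisfying (A9) and

$$
\beta>0,\quad\pi_j>0,\quad\theta_1<\dots<\theta_k,\quad v_if(x_i)=w_i,\quad D(\theta_j)=1.
$$

Replace each inequality $u\ge0$ by $u=r^2$, and each $u>0$ by $ur^2=1$, with a new variable $r$. Khovanskii's bound applies with $p,q=O(n^3)$ and $\Delta=O(n)$, and gives $2^{O(n^6)}$ components.

By Lemma II.1, the projections of these sets onto $\beta$, over all tables, have union $\{\beta:K(\beta)=k\}$. Each level set of $K$ is therefore a union of $2^{O(n^6)}$ intervals and points. ∎

### 6. Hardness

*Proof of Proposition IV.1.* We reduce from 3-SAT with $m$ variables. We use the same symbol for a point and its activity.

**The network.** List the points in this order: a root with index $0$; then $s_1,p_1,\dots,s_m,p_m$; then $\bar p_1,\dots,\bar p_m$; then one point per clause; then the outputs. The points $p_j$ and $\bar p_j$ represent the two literals of variable $j$. If $n_0$ points precede the outputs, take $n=\lceil n_0^{1/\epsilon}\rceil$ points in total.

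For $j<i$, define $A_{ij}$ as the coefficient of point $j$ in the following table. Set all unlisted coefficients to $10^{-6}/n$.

| Point $i$ | Intended value of $y_i$ |
|---|---|
| $s_1$ | $z_0$ |
| $p_j$ | $20s_j$ |
| $s_{j+1}$ | $2s_j+2p_j$ |
| $\bar p_j$ | $200p_j$ |
| clause | $20\times$ the sum of its literals |
| output | $4\times$ the sum of all clauses, plus $10^{-3}z_0$ |

**The data.** Let $\Delta=C_1n^2$ and $T=C_1^2n^5$, where $C_1$ is a large absolute constant. Put $t_0=0$ and $t_i=T+(i-1)\Delta$ for $i\ge1$. We require

$$
w_i=e^{-t_i},\qquad\tfrac12|x_i-x_j|^2=t_i-t_j-\log A_{ij}\quad(j<i).
$$

Such points exist. If $\sum_ic_i=0$, then

$$
-\sum_{i,j}c_ic_j|t_i-t_j|=2\sum_l(t_{l+1}-t_l)(c_0+\dots+c_l)^2\ge\frac\Delta2|c|^2.
$$

The terms $\log A_{ij}$ change this form by at most $n(\log n+14)|c|^2$. So the Gram matrix of the vectors $x_i-x_0$ is positive definite. A Cholesky factorization computes the points to polynomially many bits in polynomial time. The estimates below have enough slack to allow rounding of the coordinates and weights.

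Set $\lambda=e^{-(\beta-1)T}$ and consider the range

$$
1-\frac{\log n+20}T\le\beta\le\beta_{\mathrm{end}}:=1+\frac3T,
$$

in which $\lambda$ decreases from $ne^{20}$ to $e^{-3}$. Here $\eta\le ne^{-\Delta/5}$, and for $j<i$

$$
\frac{w_j}{w_i}\,\varphi_\beta(x_i-x_j)=A_{ij}^\beta\,e^{-(\beta-1)(t_i-t_j)}.
$$

For large $C_1$, (2) gives $a_{ij}=A_{ij}$ for $1\le j<i$ and $a_{i0}=\lambda A_{i0}$, each up to a relative error of $10^{-5}$. Also $\sum_{j>i}a_{ij}\le10^{-6}$ and $|z_0-1|\le10^{-5}$.

At the left end of the range the root switches off every other point. By Lemma II.2, $K=1$ at all smaller $\beta$. Whenever $\lambda\ge2000$, the root switches off all outputs.

When $\lambda\le2000$, every point other than the root, $s_1$ and the outputs satisfies

$$
(0.99-Y)_+\le z\le(1.01-Y)_+,\tag{A10}
$$

where $Y$ is its entry in the table. For an output, take $Y$ to be four times the sum of the clauses. The upper bound in (A10) then holds, and the lower bound holds when $\lambda\le e$.

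**An active output gives a satisfying assignment.** Suppose that an output is positive at some $\beta$ in the range. Then $\lambda<2000$, and every clause has activity below $0.26$. By (A10), the literals of each clause sum to more than $0.036$, so one of them exceeds $0.012$. If $p_j>0.012$, then $\bar p_j=0$. Setting variable $j$ to true exactly when $p_j>0.012$ therefore satisfies the formula. Hence an unsatisfiable formula gives $K^*(\beta_{\mathrm{end}})\le n_0\le n^\epsilon$.

**Every assignment is visited.** On the interval where $e^{-3}\le\lambda\le e$, the activity $s_1$ takes the value $0$ and a value at least $0.6$. Suppose that $s_j$ has this property on a subinterval. We can pass it on to $s_{j+1}$ in either of two ways.

- *To make variable $j$ false,* restrict to an interval where $s_j$ runs between $0.06$ and $0.6$. There $p_j=0$ and $\bar p_j\ge0.99$. At the two endpoints, $s_{j+1}\ge0.87$ and $s_{j+1}=0$.
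- *To make variable $j$ true,* note that $p_j$ takes the value $0$ and a value at least $0.99$. Restrict to an interval where $p_j$ runs between $0.1$ and $0.6$. There $s_j\le0.051$. At the two endpoints, $s_{j+1}\ge0.68$ and $s_{j+1}=0$.

For any assignment we thus find a $\beta$ at which every true literal has activity at least $0.1$. If the assignment is satisfying, all clauses then have activity zero and all outputs are positive. Hence $K^*(\beta_{\mathrm{end}})\ge n-n_0\ge n-n^\epsilon$. ∎
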